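\documentclass[preprint]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]

\begin{document}

\begin{frontmatter}

\title{Memory logarithmic in the number of biclusters: lower bounds and nearly matching algorithms for enumerating maximal constant-column biclusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
RIn-Close\_CVC2 enumerates the maximal biclusters with approximately constant columns of an $n\times m$ numerical matrix in $O(n^3m^2)$ time per bicluster, without the symbol table of its predecessor. In this paper, we study how much further the memory can be reduced when the matrix is read-only and the output is write-only. Let $q$ be the number of maximal biclusters with at least a given number of rows. A counting argument shows that every algorithm needs $\log_2 q$ bits on every matrix. We prove that $O(1+\log q)$ words of $\Theta(\log(n+m))$ bits suffice, with delay $O(n^3m^2)$. More precisely, $O(1+d)$ words suffice, where $d\le\log_2 q$ is a combinatorial dimension of the matrix, and for every $d$ we construct matrices that require $\Omega(d)$ words. If the runtime is unrestricted, $O(\log(qnm)\log\log 4q)$ bits suffice. We also treat biclusters on a prescribed column-set with no size threshold, which are the maximal cliques of an arbitrary graph. If there are $q'$ of them, they can be enumerated with polynomial delay in $O(1+\log q'\log n)$ words.
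\end{abstract}

\begin{keyword}
Biclustering \sep Maximal biclusters \sep Polynomial delay \sep Space complexity \sep Lower bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}

Biclustering searches a data matrix for groups of rows that behave alike on a group of columns. An enumerative algorithm reports every maximal group of this kind. There may be exponentially many, so what the algorithm has to remember can matter as much as how long it runs.

For binary data, the problem has been studied at length in Formal Concept Analysis (FCA) and in graph theory \cite{Ganter,Kuznetsov,Andrews,MakinoUno}. Following \cite{VBZ,CVC2}, we call an enumeration:
\begin{enumerate}
\item Efficient, if its \emph{delay} is polynomial in the size of the matrix. The delay is the longest time spent before the first output, between two outputs, or after the last one.
\item Complete, if no maximal bicluster is missed.
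\item Correct, if every output has the consistency requested by the user.
\item Non-redundant, if every output is maximal and none is repeated.
\end{enumerate}

Veroneze, Banerjee and Von Zuben \cite{VBZ} brought this approach to numerical data. Their algorithm RIn-Close\_CVC mines biclusters with constant values on columns (CVC), up to a perturbation $\epsilon$, and avoids repetitions by storing every row-set in a symbol table. Veroneze and Von Zuben \cite{CVC2} replaced the table by a canonicity test. The resulting algorithm, RIn-Close\_CVC2, finds the $q$ maximal biclusters of an $n\times m$ matrix in $O(qn^3m^2)$ time. In their experiments, $q$ grew exponentially with $\epsilon$ while the memory grew linearly. The memory thus behaved like $\log q$, although the algorithm gives no such guarantee.

We show that a logarithmic dependence on $q$ can be guaranteed, and that it is the limit. Throughout, the matrix is read-only, the output is write-only, and a word has $\Theta(\log(n+m))$ bits. The count $q$ respects a minimum number of rows, but no minimum number of columns. The bounds involve a dimension $d\le\min(m,\log_2q)$ of the matrix.
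\begin{itemize}
\item Every algorithm needs $\log_2q$ bits on every matrix, and $\Omega(d)$ words on some matrices of each dimension $d$ (Propositions~\ref{prop:count} and~\ref{prop:dim}).
\item The four properties can be obtained with delay $O(n^3m^2)$ and $O(1+d)$ words (Proposition~\ref{prop:main}). This keeps the time bound of RIn-Close\_CVC2, and the memory is optimal as a function of $d$.
\item Without efficiency, $O(\log(qnm)\log\log4q)$ bits suffice (Proposition~\ref{prop:bits}). On every matrix with $q\ge nm$, the bound of $\log_2q$ bits is therefore tight up to a factor $O(\log\log4q)$.
\item The $q'$ maximal cliques of any $n$-vertex graph can be enumerated with polynomial delay in $O(1+\log q'\log n)$ words (Proposition~\ref{prop:cliques}).
\end{itemize}
This much memory is often too small to list the rows of a single bicluster. The main step is to show that each maximal bicluster is defined by at most $2d$ interval conditions, and that the search can be carried out on these descriptions alone.

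Section~\ref{sec:bic} fixes the definitions, and Section~\ref{sec:recap} recalls RIn-Close\_CVC2 and related work. The lower bounds are in Section~\ref{sec:lower}. Sections~\ref{sec:new}, \ref{sec:bits} and~\ref{sec:cliques} give the three algorithms, and Section~\ref{sec:conclusion} states what remains open.

\section{Biclustering}
\label{sec:bic}

Our notation is close to that of \cite{CVC2}. Write $[y]=\{1,\dots,y\}$ and $P+x=P\cup\{x\}$. The data matrix $\mathbf A_{n\times m}=(a_{ij})$, with $n\ge2$, has rows $X=[n]$ and columns $Y=[m]$. The user supplies $\epsilon\ge0$ and $minRow\in[n]$.

\begin{mydef}[CVC bicluster]
A nonempty set $P\subseteq X$ is \emph{consistent} on column $j$ if
\[
\max_{i\in P}a_{ij}-\min_{i\in P}a_{ij}\le\epsilon .
\]
It is consistent on $T\subseteq Y$ if this holds for every $j\in T$, and then $(P,T)$ is a \emph{CVC bicluster}. Biclusters are called \emph{perfect} when $\epsilon=0$ and \emph{perturbed} when $\epsilon>0$.
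\end{mydef}

Let $P^\uparrow$ be the set of all columns on which $P$ is consistent, and let $c_y(P)=|P^\uparrow\cap[y]|$. Consistency passes to subsets, so adding rows to $P$ can only shrink $P^\uparrow$. A \emph{window} is a set
\[
W(j,i)=\{x\in X \mid a_{ij}\le a_{xj}\le a_{ij}+\epsilon\}.
\]
It is consistent on $j$. If $P$ is consistent on $j$ and $i\in P$ minimizes $a_{ij}$, then $P\subseteq W(j,i)$.

\subsection{Maximality and the enumeration problem}

\begin{mydef}[Closed row-set]
A column-set $T$ \emph{supports} $I$ if $I$ is consistent on $T$ and no set $I+x$ with $x\in X\setminus I$ is. The set $I$ is \emph{closed} if some column-set supports it or, equivalently, if $I^\uparrow$ does.
\end{mydef}

The maximal CVC biclusters are exactly the pairs $(I,I^\uparrow)$ with $I$ closed. The definition also applies to submatrices: $I\subseteq U$ is \emph{closed in $(U,[y])$} if $c_y(I+x)<c_y(I)$ for all $x\in U\setminus I$. Adding rows for as long as possible gives the following property.

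\begin{property}[Extension]
\label{pr:ext}
If $P$ is consistent on $T$, then $P$ is contained in a closed set supported by $T$.
\end{property}

Let $\mathfrak I$ be the family of closed sets with at least $minRow$ rows, and let $q=|\mathfrak I|$. The family always contains $X$, whose column-set may be empty.\\

\noindent\textbf{Problem 1}: Output $(I,I^\uparrow)$ exactly once for each $I\in\mathfrak I$, and halt.

\subsection{Measuring memory}

We use a random access machine with words of $\Theta(\log(n+m))$ bits. The input is read-only, and the biclusters are written one after another to a write-only stream. An algorithm uses $S$ bits if all the rest of its state, including the program counter, fits in $S$ bits. Our algorithms store indices and counters, never entries. They access the matrix only through the unit-time tests $a_{ij}\le a_{xj}$ and $a_{xj}-a_{ij}\le\epsilon$.

\subsection{A dimension suggested by Formal Concept Analysis}

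In FCA, large concept lattices are explained by contranominal scales, that is, by complements of identity matrices \cite{Albano}. We use the following numerical analogue.

\begin{mydef}[Scale and dimension]
A \emph{scale of order $k$} consists of a set $Z$ of at least $minRow$ rows, distinct rows $x_1,\dots,x_k\notin Z$, and columns $j_1,\dots,j_k$ such that, for every $r\in[k]$,
\[
Z\cup\{x_s\mid s\ne r\}\text{ is consistent on }j_r,\qquad Z+x_r\text{ is not consistent on }j_r .
\]
The \emph{dimension} $d$ is the largest order of a scale.
\end{mydef}

\begin{lemm}
\label{lem:dim}
$d\le\min(m,\log_2q)$.
\end{lemm}

\begin{proof}
The set $Z+x_r$ is consistent on $j_s$ exactly when $s\neq r$, so the columns of a scale are distinct. For $M\subseteq[k]$, extend $Z\cup\{x_r\mid r\in M\}$ to a closed set supported by $\{j_r\mid r\notin M\}$. This set belongs to $\mathfrak I$, and it contains $x_r$ if and only if $r\in M$. Hence $q\ge2^k$.
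\end{proof}

\section{Recap}
\label{sec:recap}

\subsection{The search tree of RIn-Close\_CVC2}

RIn-Close\_CVC2 obtains each new row-set by intersecting an earlier one with a window. We restate its search in terms of a parent function, and prove the two facts that we need.

Let $G\in\mathfrak I\setminus\{X\}$. Let $j\ge 1$ be the least index such that $G$ is closed in $(X,[j])$, and let $i$ be the first row of $G$ that minimizes $a_{ij}$. We call $(j,i)$ the \emph{label} of $G$. Put $H=G^\uparrow\cap[j-1]$ and $G_0=G$. For $g=1,\dots,n$, define
\begin{equation}
G_g=\begin{cases}G_{g-1}+g&\text{if this set is consistent on }H,\\ G_{g-1}&\text{otherwise.}\end{cases}
\label{eq:greedy}
\end{equation}
The \emph{parent} of $G$ is $G_n$.

\begin{lemm}
\label{lem:tree}
If $G$ has label $(j,i)$ and parent $I$, then $I\in\mathfrak I$, $I\supsetneq G$ and $G=I\cap W(j,i)$. In particular, the parent function makes $\mathfrak I$ a tree with root $X$, in which siblings have distinct labels.
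\end{lemm}

\begin{proof}
By construction, $H$ supports $I$, so $I\in\mathfrak I$. By the minimality of $j$, the set $H$ does not support $G$, so $I\ne G$. Since $G^\uparrow\cap[j]$ does support $G$, it must equal $H+j$. The set $I\cap W(j,i)$ contains $G$ and is consistent on $H+j$. It is therefore equal to $G$.
\end{proof}

\begin{lemm}
\label{lem:child}
Let $I\in\mathfrak I$ and $G=I\cap W(j,i)$. Then $G$ is a child of $I$ with label $(j,i)$ if and only if:
\begin{enumerate}
\item[(C1)] $minRow\le|G|<|I|$, and $i$ is the first row of $G$ that minimizes $a_{ij}$;
\item[(C2)] $c_{j-1}(G)=c_{j-1}(I)$;
\item[(C3)] $G$ is closed in $(X,[j])$;
\item[(C4)] $c_{j-1}\big(G\cup(I\cap[g-1])\cup\{g\}\big)<c_{j-1}(G)$ for every $g\in X\setminus I$.
\end{enumerate}
\end{lemm}

\begin{proof}
A child with this label satisfies (C1) and (C3) by the definitions and Lemma~\ref{lem:tree}. So assume these two conditions, and put $H=G^\uparrow\cap[j-1]$. Condition (C2) says that $I$ is consistent on $H$. By induction on $g$, (C2) and (C4) hold together exactly when Eq.~\ref{eq:greedy} gives $G_g=G\cup(I\cap[g])$ for all $g$, that is, when $G_n=I$. In that case $H$ does not support $G$, because $I\ne G$. Hence $j$ is the least index for which (C3) holds, and the label is $(j,i)$.
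\end{proof}

Condition (C2) is the canonicity test of \cite{CVC2}. Conditions (C3) and (C4) are its two row-canonicity tests, applied here to all rows in place of a stored list.

\textbf{Worst-case memory} - RIn-Close\_CVC2 queues all the children of a bicluster before visiting any of them. Take a single column with $a_{i1}=i$, $n$ even, $\epsilon=n/2$ and $minRow=1$. The queue then holds $n/2$ row-sets of $n/2+1$ rows each. Stored explicitly, they occupy $\Theta(qn)$ words, as the symbol table would, although $d=1$.

\subsection{Other work on memory}

RIn-Close\_CVC3 \cite{CVC3} adds pruning and support for other data types, and keeps the strategy of \cite{CVC2} for avoiding the symbol table. For binary data, NextClosure \cite{Ganter} stores a constant number of column-sets. Reverse search \cite{AvisFukuda} removes the stack of a tree traversal by recomputing parents. Conte \textit{et al.} \cite{Conte16,Conte18} use it to enumerate maximal cliques, and other maximal sets, with memory proportional to the size of the largest solution. All these methods hold at least one side of a solution explicitly.

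The parallel algorithm of Dahlhaus and Karpinski \cite{DK} lists maximal cliques in time polylogarithmic in the input and output sizes. Its standard sequential simulation has polylogarithmic memory, but no polynomial bound on the delay.

\section{Lower bounds}
\label{sec:lower}

The first bound is a counting argument of a standard kind, and it applies to any enumeration problem.

\begin{proposition}
\label{prop:count}
An algorithm, possibly randomized, that solves Problem~1 on a given input with probability greater than $1/2$ uses at least $\log_2q$ bits on that input.
\end{proposition}

\begin{proof}
Fix $t\in[q]$, and condition on the state just after the $t$-th output. There must be a state $s_t$ from which, with probability greater than $1/2$, the algorithm produces exactly $q-t$ further outputs and halts. For a fixed starting state, these events are disjoint for different $t$. Hence $s_1,\dots,s_q$ are distinct.
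\end{proof}

The next example forces a constant fraction of a word for each unit of dimension.

\begin{proposition}
\label{prop:dim}
Let $k,\ell\ge1$, $n=2k\ell+1$, $m=k$, $\epsilon=\ell$ and $minRow\le k\ell+1$. There is an integer matrix $\mathbf A_{n\times m}$ with $d=k$ on which Problem~1 requires $k\log_2(\ell+1)$ bits. For $\ell\ge k$, this is $\Omega(d)$ words.
\end{proposition}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors. The rows are the zero vector and the vectors $t\mathbf e_r$, for $r\in[k]$ and $t=\pm1,\dots,\pm\ell$. For $s\in\{0,\dots,\ell\}^k$, let $I_s$ be the set of rows in the box $\prod_r[-s_r,\ell-s_r]$. It has $k\ell+1$ rows, and it attains both ends of the interval in each column. Hence $Y$ supports $I_s$. These sets are distinct, so $q\ge(\ell+1)^k$, and Proposition~\ref{prop:count} applies.

The rows with no positive entry, taken as $Z$, form a scale with $x_r=\ell\mathbf e_r$ and $j_r=r$. Thus $d=k$. Finally, $\ell\ge k$ gives $n+m\le(\ell+1)^3$.
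\end{proof}

An algorithm that reads only a small part of the matrix per bicluster must exceed the counting bound. As in the method of Borodin and Cook \cite{BorodinCook}, the proof looks at a short piece of the computation.

\begin{proposition}
\label{prop:trade}
Let $k\ge1$, $N\ge3$, $n=m=kN$, $\epsilon=0$ and $minRow=2$. There is a family of binary matrices, each with $q=2^k$, that has the following property. If a deterministic algorithm solves Problem~1 on each of them with $S$ bits and at most $tq$ reads of entries, where $t$ is an integer, then
\[
S\ \ge\ \log_2q\cdot\log_2\frac{nm}{e\,(t+n)\log_2q}.
\]
\end{proposition}

\begin{proof}
Take the $N^{2k}$ block-diagonal matrices with $k$ blocks of size $N\times N$, each block containing a single 1. The members of $\mathfrak I$ are the sets that contain all the zero rows, so $q=2^k$. Consider any output $(I,I^\uparrow)$ and any block. If the row of its 1 is not in $I$, it is the only row of the block missing from $I$. Otherwise, the column of its 1 is the only column of the block missing from $I^\uparrow$. So any single output lets us find all $k$ ones with $kN=n$ further reads.

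On each matrix, some output is completed within $t$ reads of the previous output or of the start. Assign to the matrix the state at the beginning of that interval. Each state defines an adaptive reading strategy that finds all the ones of each matrix assigned to it within $t+n$ distinct reads. The positions of the $k$ ones in the sequence of answers determine the matrix. Therefore
\[
N^{2k}\le2^S\binom{t+n}{k}\le2^S\Big(\frac{e(t+n)}{k}\Big)^k .
\]
Substituting $N=n/k$ gives the claim.
\end{proof}

For fixed $0<\delta\le1/2$, with $k\le n^\delta$ and $t\le(nm)^{1-\delta}$, this bound is $\Omega(\log q)$ words.

\section{An efficient algorithm with logarithmic memory}
\label{sec:new}

\subsection{Short rules for closed row-sets}

A \emph{rule} $R$ is a list of pairs $(j,i)$. It selects the set $X_R=\bigcap_{(j,i)\in R}W(j,i)$, and the empty rule selects $X$. We will store every row-set as a rule.

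In the binary case, short descriptions come from minimal generators: a minimal generator with $k$ attributes gives rise to $2^k$ concepts \cite{Albano}. This argument fails for perturbed biclusters. Take $\epsilon=1$, a zero row $z$, and rows $x_1,\dots,x_m$, where $x_s$ has value 1 before column $s$, value 2 in column $s$, and value $-1$ after it. The only column-set that supports $\{z\}$ is $Y$. Yet every closed set is an intersection of windows, and every window meets $x_1,\dots,x_m$ in an interval, so $q=O(m^2)$.

Algorithm~\ref{alg:compress} avoids this difficulty. Each time it adds a window to exclude a row, it also puts that row in a set $P$ which all later windows must contain. It chooses a row whose insertion in $P$ destroys the fewest consistent columns.

\begin{algorithm}
\caption{Compress$(I,U,y)$}
\label{alg:compress}
\begin{algorithmic}[1]
\small
\REQUIRE Membership tests for $I\subseteq U$, where $I$ is closed in $(U,[y])$ and $|I|\ge minRow$
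\ENSURE A rule $R$ with $U\cap X_R=I$
\STATE $R\leftarrow$ empty rule; $P\leftarrow I$ \COMMENT{only the rows added to $P$ are stored}
\WHILE{$U\cap X_R\ne I$}
\STATE $x\leftarrow$ a row of $(U\cap X_R)\setminus I$ that maximizes $c_y(P+x)$
\STATE $j\leftarrow$ a column of $[y]$ on which $P$ is consistent and $P+x$ is not
\STATE $i\leftarrow$ a row of $P$ that minimizes $a_{ij}$
\STATE Append $(j,i)$ to $R$; $P\leftarrow P+x$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemm}
\label{lem:compress}
The column in line 4 always exists. Compress returns a rule $R$ with $U\cap X_R=I$ that has at most $\min(m,2d)$ pairs.
\end{lemm}

\begin{proof}
Let $x_r$, $j_r$ and $W_r$ be the row, column and window chosen in iteration $r$. Put
\[
P_r=I\cup\{x_1,\dots,x_r\},\qquad V_r=(U\cap W_1\cap\dots\cap W_r)\setminus I,
\]
and let $D_r(x)$ be the set of columns of $[y]$ on which $P_r$ is consistent and $P_r+x$ is not. The window $W_r$ contains $P_{r-1}$ and is consistent on $j_r$, so it excludes $x_r$.

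We first show that $D_r(x)\ne\emptyset$ for every $x\in V_r$. For $r=0$, this holds because $I$ is closed in $(U,[y])$. Let $r\ge1$ and $x\in V_r$. Since $P_{r-1}+x\subseteq W_r$, the column $j_r$ lies in $D_{r-1}(x_r)$ but not in $D_{r-1}(x)$. By line 3, $|D_{r-1}(x)|\ge|D_{r-1}(x_r)|$. Hence there is a column
\[
j\in D_{r-1}(x)\setminus D_{r-1}(x_r).
\]
On this column, $P_r=P_{r-1}+x_r$ is consistent and $P_r+x\supseteq P_{r-1}+x$ is not. So $j\in D_r(x)$.

Each iteration decreases $c_y(P)$, so the loop stops after some number $k\le m$ of iterations, with $U\cap X_R=I$. It remains to find a scale of order at least $k/2$.

The window $W_r$ contains $I$ and every $x_s$ with $s\ne r$. Indeed, $x_s\in P_{r-1}$ if $s<r$, and $x_s\in V_{s-1}\subseteq W_r$ if $s>r$. By line 4, each $x_r$ has a \emph{partner} in $P_{r-1}$ whose value in column $j_r$ differs from that of $x_r$ by more than $\epsilon$. Fix one partner for each $r$.

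Color $x_1,\dots,x_k$ in this order with two colors. If the partner of $x_r$ is an earlier $x_s$, give $x_r$ the color that $x_s$ does not have. Otherwise, give it either color. Let $M\subseteq[k]$ index the larger color class, and put $Z=I\cup\{x_s\mid s\notin M\}$. For each $r\in M$, the set $Z\cup\{x_s\mid s\in M,\ s\ne r\}$ lies in $W_r$, so it is consistent on $j_r$. The set $Z+x_r$ is not, because $Z$ contains the partner of $x_r$. This is a scale, and so $d\ge|M|\ge k/2$.
\end{proof}

\subsection{Traversing the tree with rules}

We traverse the tree of Lemma~\ref{lem:tree} by reverse search \cite{AvisFukuda}. To move down, we intersect the current set with a window and compress the result. Moving up is harder, because each of the $n$ decisions in Eq.~\ref{eq:greedy} depends on the earlier ones, and there is no room to record them.

Let $G$ have label $(j,i)$. The intermediate sets $G_g$ need not be closed in the whole matrix. However,
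\[
G_g\text{ is closed in }(G\cup[g],[j-1]).
\]
To see this, note that $G_g$ is consistent on $H$. Every other row $x$ of this submatrix was rejected, so $G_x+x$ is inconsistent on $H$, and so is its superset $G_g+x$.

We can therefore store $G_g$ as a rule $R_g$ with $G_g=(G\cup[g])\cap X_{R_g}$, starting with the empty rule $R_0$. The rule of $G$, the rule $R_{g-1}$ and the decision on row $g$ give a membership test for $G_g$. We compute
\begin{equation}
R_g=\mathrm{Compress}(G_g,\ G\cup[g],\ j-1)
\label{eq:recompress}
\end{equation}
and discard $R_{g-1}$. The last rule $R_n$ selects the parent of $G$.

Algorithm~\ref{alg:main}, which we call Rule-Close, puts these steps together. Labels are tried in lexicographic order, and $\bot$ precedes all of them. Following Uno's alternating output method \cite{Uno}, nodes of even depth are output on entry and nodes of odd depth on exit.

\begin{algorithm}
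\caption{\textit{Rule-Close}}
\label{alg:main}
\begin{algorithmic}[1]
\small
\STATE $R\leftarrow$ empty rule; $last\leftarrow\bot$; $even\leftarrow$ true; output $(X,X^\uparrow)$
\LOOP
\IF{some pair $(j,i)>last$ satisfies (C1)--(C4) for $I=X_R$}
\STATE $R\leftarrow\mathrm{Compress}(X_R\cap W(j,i),X,m)$ for the first such pair
\STATE $last\leftarrow\bot$; flip $even$
\STATE \textbf{if} $even$ \textbf{then} output $(X_R,X_R^\uparrow)$
\ELSE
\STATE \textbf{if not} $even$ \textbf{then} output $(X_R,X_R^\uparrow)$
\STATE \textbf{if} $X_R=X$ \textbf{then} halt
\STATE $last\leftarrow$ label of $X_R$
\STATE $R\leftarrow$ rule of the parent of $X_R$; flip $even$ \COMMENT{Eq.~\ref{eq:recompress}}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\textbf{Worst-case complexity} - At any moment, the algorithm stores a constant number of rules and indices, and the rows added to $P$ by one call to Compress. Let $K$ be their current total length in words. By Lemma~\ref{lem:compress}, $K=O(1+\min(m,d))$. Membership in each set that we use can be tested in $O(K)$ time.

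A \emph{scan} of such a set finds its minimum and maximum in each column in turn. We process the columns in batches of $K$, with one pass over the rows per batch. A scan thus takes $O(\lceil m/K\rceil nK)=O(nm)$ time and $O(K)$ words. It is enough for evaluating $c_y$ or for writing out a column-set.

Testing (C1)--(C4) takes $O(n)$ scans per pair, so line 3 takes $O(n^2m)$ scans. One call to Compress takes $O(nm)$ scans, and so does finding the label in line 10. Line 11 makes $n$ calls to Compress. One iteration of the loop therefore takes $O(n^3m^2)$ time.

\begin{proposition}
\label{prop:main}
Rule-Close solves Problem~1 and is (1) efficient, with delay $O(n^3m^2)$, (2) complete, (3) correct, and (4) non-redundant. It uses $O(1+d)$ words, hence $O(1+\log q)$ words, and needs no knowledge of $d$ or $q$.
\end{proposition}

\begin{proof}
The memory bound follows from the analysis above and Lemma~\ref{lem:dim}. By Lemmas~\ref{lem:child} and~\ref{lem:compress}, the algorithm performs a depth-first traversal of the tree, and each iteration enters or exits one node.

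\noindent(1) Efficiency: An iteration has no output only if it enters a node of odd depth or exits a node of even depth. Unless the algorithm halts, the current node then has odd depth. The next iteration either enters a child or exits this node, and both produce an output.

\noindent(2) Completeness: By Lemma~\ref{lem:tree}, the tree contains every member of $\mathfrak I$.

\noindent(3) Correctness: Every output has the form $(I,I^\uparrow)$ with $|I|\ge minRow$.

\noindent(4) Non-redundancy: Every node is a closed set. It is entered once and exited once, and it is output on exactly one of these occasions.
\end{proof}

By Proposition~\ref{prop:dim}, the dependence on $d$ is optimal. That example also separates perturbed from perfect biclusters, whose memory usage was similar in the experiments of \cite{CVC2}. For $\epsilon=0$, a closed set is determined by one of its rows and a supporting column-set, and its parent consists of the rows that agree with that row on $H$. Scanning one column at a time, the same traversal then has polynomial delay and uses $O(m+\log n)$ bits. For $\epsilon>0$, it can be necessary to use $m\log_2(n/2m)$ bits.

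\section{Approaching the lower bound in bits}
\label{sec:bits}

A rule spends a constant number of words on each window, which may be far more than $\log_2q$ bits in total. To get closer to Proposition~\ref{prop:count}, we name a bicluster by its position in a list that is recomputed whenever it is needed. The lists are
\begin{align*}
\mathfrak F_0&=\{I\in\mathfrak I\mid I=X\text{ or }I\text{ is a window}\},\\
\mathfrak F_{h+1}&=\{I\in\mathfrak I\mid I=B\cap B'\text{ for some }B,B'\in\mathfrak F_h\}.
\end{align*}
They are increasing, and each has at most $q$ members. For $\epsilon>0$, an intersection of closed sets need not be closed, and such intersections are discarded. Even so, very few rounds are needed. The sampling step below is of the kind used in Occam's razor \cite{Occam} and in Clarkson's algorithm \cite{Clarkson}.

\begin{lemm}
\label{lem:rounds}
$\mathfrak F_h=\mathfrak I$ for some $h=O(\log\log4q)$.
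\end{lemm}

\begin{proof}
We may assume $q\ge2$. Put $L=\lceil\ln q\rceil$, and let the \emph{width} of $I\in\mathfrak I$ be the least size of a column-set that supports it. The list $\mathfrak F_0$ contains all members of width at most 1.

Every width is at most $q$. Indeed, let $T$ be a smallest support of $I$. For each $j\in T$, extend $I$ to a closed set supported by $T\setminus\{j\}$. This set is strictly larger than $I$, so $j$ is the one column of $T$ on which it is inconsistent. We obtain $|T|$ distinct members of $\mathfrak I$.

Suppose that $\mathfrak F_h$ contains all members of width at most $s$, for an integer $s\ge1$. We claim that $\mathfrak F_{h+1}$ contains every $I\in\mathfrak I$ that has a support $T$ with
\[
|T|\le\max(2s,\ s^2/L).
\]
It suffices to find $B\in\mathfrak F_h$ with $B\supseteq I$ and $|T\setminus B^\uparrow|\le s$. Given such a $B$, extend $I$ to a set $B'$ supported by $T\setminus B^\uparrow$, so that $B'\in\mathfrak F_h$. The set $B\cap B'$ contains $I$ and is consistent on all of $T$. Hence it equals $I$.

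If $|T|\le2s$, obtain $B$ by applying Property~\ref{pr:ext} to $I$ and any $\min(s,|T|)$ columns of $T$. Otherwise, draw $s$ columns from $T$ independently and uniformly. Call $B\in\mathfrak I$ \emph{bad} if $|T\setminus B^\uparrow|>s$. A fixed bad set is consistent on all the sampled columns with probability less than
\[
(1-s/|T|)^s\le e^{-s^2/|T|}\le e^{-L}\le1/q .
\]
So there is a sample on which no bad set is consistent. Extending $I$ to a set supported by that sample gives the required $B$, and proves the claim.

After $\lceil\log_22L\rceil$ rounds, all widths up to $2L$ are covered. Each further round squares the ratio $s/L$. After $\lceil\log_2\log_2q\rceil$ more rounds, all widths up to $q$ are covered.
\end{proof}

We evaluate the lists by recomputation, as in Savitch's theorem \cite{Savitch}. The \emph{candidates} at level 0 are $X$ and the $nm$ windows, in a fixed order. The candidates at level $h+1$ are the intersections of the $r$-th and $r'$-th members of $\mathfrak F_h$, in lexicographic order of $(r,r')$. A candidate is \emph{accepted} if it belongs to $\mathfrak I$ and differs from all earlier candidates of its level. The accepted candidates of level $h$ list $\mathfrak F_h$ without repetition.

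The procedure $\mathrm{Size}(h)$ runs through the candidates and counts the accepted ones. The procedure $\mathrm{Member}(h,r,x)$ stops at the $r$-th accepted candidate and reports whether it contains row $x$. The algorithm increases $h$ until $\mathrm{Size}(h+1)=\mathrm{Size}(h)$. It then uses Member to output $(I,I^\uparrow)$ for each $I\in\mathfrak F_h$.

\textbf{Worst-case complexity} - Testing acceptance needs only a constant number of row indices, column indices and list positions, together with membership queries to candidates. At level $h+1$, these are handled by calls to Size and Member at level $h$. All list positions are at most $q$. With counters of variable length, each level of the recursion therefore takes $O(\log(qnm))$ bits. Our bound on the total time is only $(qnm)^{O(\log\log4q)}$.

\begin{proposition}
\label{prop:bits}
Problem~1 can be solved deterministically with $O(\log(qnm)\log\log4q)$ bits, without knowledge of $q$.
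\end{proposition}

\begin{proof}
Once two consecutive lists have the same size, they are equal, and so are all later lists. By Lemma~\ref{lem:rounds}, this happens for some $h=O(\log\log4q)$, and the final list is $\mathfrak I$. Each of its members is output once. The recursion has depth $O(\log\log4q)$, which gives the memory bound.
\end{proof}

\section{A prescribed column-set and maximal cliques}
\label{sec:cliques}

Suppose that the user fixes a column-set $T$ and sets $minRow=1$. The number $q'$ of row-sets supported by $T$ can be much smaller than $q$, so we want a memory bound in terms of $q'$.\\

\noindent\textbf{Problem 2}: Output every row-set supported by $T$ exactly once, and halt.\\

Write $x\sim w$ if rows $x$ and $w$ differ by more than $\epsilon$ in some column of $T$. The solutions are the maximal independent sets of this \emph{conflict graph}, that is, the maximal cliques of its complement. Every graph arises in this way: take $\epsilon=1$ and one column per edge, with values $1$ and $-1$ at its ends and 0 elsewhere. We will use only adjacency tests.

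Let $\nu$ be the largest size of an induced matching in the conflict graph. This parameter is known to control the number of maximal independent sets \cite{BalasYu}. We need only $q'\ge2^\nu$, which follows by choosing one end of each edge of the matching and extending the choice.

In place of rules, we use \emph{ballots}. A ballot is a list of pairs of rows $(u_1,v_1),\dots,(u_p,v_p)$. It gives row $x$ the score
\[
\sigma(x)=\begin{cases}+\infty&\text{if }x\sim v_r\text{ for some }r,\\ |\{r\mid x\sim u_r\}|&\text{otherwise.}\end{cases}
\]
Within a set $U$, it selects the rows whose score is strictly smaller than the scores of all their neighbors in $U$. We build ballots by multiplicative weights, as in boosting \cite{FreundSchapire}. Voting has been used in a similar spirit for sample compression \cite{MoranYehudayoff}.

\begin{lemm}
\label{lem:ballot}
Let $I$ be a maximal independent set of the subgraph induced by $U$. Some ballot with at most $\lceil8\nu\ln n\rceil$ pairs selects $I$ within $U$. Given membership tests for $I$ and $U$, it can be found in polynomial time with $O(1+\nu\log n)$ words.
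\end{lemm}

\begin{proof}
Let $E$ be the set of pairs $(x,w)$ with $x\in U\setminus I$, $w\in I$ and $x\sim w$. We take all pairs of the ballot from $E$, so $\sigma$ stays finite on $I$. Give $(x,w)\in E$ the weight $(2/3)^{\sigma(x)-\sigma(w)}$, which is 0 if $\sigma(x)=+\infty$. The total weight $\Lambda$ is initially $|E|<n^2$. Once $\Lambda<1$, we have $\sigma(w)<\sigma(x)$ for all $(x,w)\in E$. The ballot then selects exactly $I$, because $I$ is independent and every row of $U\setminus I$ has a neighbor in $I$.

Suppose that $\Lambda\ge1$. Appending $f'=(u,v)$ multiplies the weight of $f=(x,w)$ by a factor $\mu(f,f')$. This factor is 0 if $x\sim v$, and otherwise it is $(2/3)^{\mathbf 1(x\sim u)-\mathbf 1(w\sim u)}$. Say that $f$ and $f'$ \emph{touch} if $x\sim v$, $w\sim u$ or $x\sim u$. There are three cases for the sum $\mu(f,f')+\mu(f',f)$.
\begin{itemize}
\item If the pairs do not touch, the sum is 2.
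\item If $x\sim v$ or $w\sim u$, one term is 0 and the other is at most $3/2$.
\item If only $x\sim u$ holds, the sum is $4/3$.
\end{itemize}

Pairs that share a row touch, and $I$ is independent. Hence mutually non-touching pairs form an induced matching, and there are at most $\nu$ of them. We apply the Motzkin--Straus theorem \cite{MotzkinStraus} in the following form: in a graph with independence number at most $\nu$, two independent samples from any distribution on the vertices are equal or adjacent with probability at least $1/\nu$. Draw $f$ and $f'$ independently in proportion to their weights. They touch with probability at least $1/\nu$, so by symmetry
\[
\mathbb E\,\mu(f,f')\le1-\frac1{4\nu}.
\]
The left-hand side is the expected factor by which appending $f'$ multiplies $\Lambda$. Thus, if we always append the best pair, $\Lambda<1$ holds after at most $\lceil8\nu\ln n\rceil$ steps.

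The best pair is found by trying all of them. For a ballot of length $p$, the number $6^p\Lambda$ is an integer of $O(p+\log n)$ bits, and it can be summed term by term from the ballot.
\end{proof}

\begin{proposition}
\label{prop:cliques}
Problem~2, and hence the enumeration of the $q'$ maximal cliques of a read-only $n$-vertex graph, can be solved deterministically with polynomial delay in $O(1+\nu\log n)$ words. This is $O(1+\log q'\log n)$ words.
\end{proposition}

\begin{proof}
We use the tree of Tsukiyama \textit{et al.} \cite{Tsukiyama}. Its nodes are the pairs $(g,I)$, where $0\le g\le n$ and $I$ is a maximal independent subset of $[g]$. For $g\ge1$, the parent is $(g-1,I')$, where $I'$ is obtained from $I\setminus\{g\}$ by adding the rows $1,\dots,g-1$ greedily. A child of $(g-1,I')$ has one of two sets: $I'$ itself, or $I'+g$ with the neighbors of $g$ removed. The first is a child if $g$ has a neighbor in $I'$, and the second is a child if it has none. Hence all leaves have depth $n$, and they are the solutions.

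Store the current set as a ballot within $[g]$. After the greedy procedure has considered rows $1,\dots,h$, it holds a maximal independent subset of $(I\setminus\{g\})\cup[h]$. We can therefore compute a parent by applying Lemma~\ref{lem:ballot} after each row and discarding the previous intermediate ballot, as in Eq.~\ref{eq:recompress}. To test a candidate child, we check maximality through membership queries, compute its ballot and its parent, and compare that parent with the current node. On returning from $(g,I)$, the test $g\in I$ tells us which of the two candidates was just visited.

Each move takes polynomial time and a constant number of ballots. There are $O(n)$ moves before the first leaf, between consecutive leaves, and after the last one.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The reduction in memory begun by RIn-Close\_CVC2 can be continued down to $O(1+d)$ words, hence $O(1+\log q)$ words, with the same worst-case time bound. As a function of $d$, it can go no further. If efficiency is not required, the memory needed for a matrix with $q\ge nm$ is $\log_2q$ bits, up to a factor $O(\log\log4q)$. We have run no experiments, and Rule-Close may well be slower in practice, since it recomputes what RIn-Close\_CVC2 stores.

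Two gaps remain. First, we do not know whether an efficient algorithm can reach the memory of Proposition~\ref{prop:bits}. Proposition~\ref{prop:trade} restricts only algorithms that read fewer than $nm$ entries per bicluster, so it does not settle this.

Second, we do not know whether the factor $\log\log 4q$ can be removed. Proving that $O(\log(qnm))$ bits are insufficient, for integer data of word length, would separate the classes $\mathsf L$ and $\mathsf P$. Indeed, with $t$ given in unary, the existence and the bits of the $t$-th output of Rule-Close can be decided in polynomial time. If $\mathsf L=\mathsf P$, they could be decided with $O(\log(tnm))$ bits, using a counter in place of the unary input.

\end{document}
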